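# A SHORT PROOF OF THE NASH EQUILIBRIUM THEOREM FOR A LINEAR GAME DRIVEN BY FRACTIONAL BROWNIAN MOTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Poor found the Nash equilibria of a linear $N$-player game with power utilities, driven by a fractional Brownian motion with Hurst parameter $H>1/2$. Their proof uses fractional noise calculus and the fractional Clark-Ocone formula. This paper obtains the necessary and sufficient conditions for existence, and all the equilibrium strategies, from the covariance of two Gaussian exponentials and the tangent line inequality. The theorem is proved after correcting a sign and some misprints. The initial state is positive, the risk premium is nonzero, and equilibrium pay-offs are finite. As in the original work, the admissible integrands form a completed space; its norm is taken to be the $L^2$ norm of the Wick integral.

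**1. Introduction.** When the noise in a stochastic differential game has memory, the usual Hamilton-Jacobi-Bellman equations are unavailable. Bayraktar and Poor [1] nevertheless solved one such game explicitly. Its $N$ players share the state

$$dX_t=rX_t\,dt+\sum_{i=1}^N\alpha_i(t)u_i(t)\,dt+\sum_{i=1}^N\beta_i(t)v_i(t)\,(C\,dt+dB_t),\qquad X_0=x,\tag{1.1}$$

where $B$ is a fractional Brownian motion (fBm) with Hurst parameter $H\in(\frac12,1)$ and the integral is of Wick type. Player $i$ chooses $(u_i,v_i)$ so as to maximize

$$J_i(u_i,X_T)=E\left\{\int_0^T\frac{c_i\,u_i(t)^{\gamma_i}}{\gamma_i}\,dt+\frac{b_i\,X_T^{\gamma_i'}}{\gamma_i'}\right\}.\tag{1.2}$$

Theorem 2.2 of [1] says that an equilibrium exists exactly when the exponents $\gamma_i'$ agree and a scalar equation is solvable, and it gives the strategies. The printed statement needs some corrections and some tacit hypotheses, which we list in Section 2.

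The proof in [1], the only one we know, follows the treatment of a single investor by Hu, Øksendal and Sulem [9] and rests on the calculus of [7] and [8]. It uses chaos expansions, two spaces of stochastic distributions, the Hida derivative, quasi-conditional expectations, a prediction theorem for fBm, and the fractional Clark-Ocone formula. The last of these is delicate for general square integrable variables (see Bender and Elliott [4], and Bender and Viitasaari [5]).

None of these tools is needed. The terminal state and the controls $u_i$ in a best response are Gaussian exponentials, and the integrand that produces an exponential is found by integrating $h'e^h$. The tangent line inequality then gives both necessity and sufficiency. Beyond standard properties of Wiener integrals, we quote only the fact that Gaussian exponentials span a dense subspace of $L^2$.

The ingredients are known individually. The passage to a static budget constraint is the martingale method of Cox and Huang [6] and Karatzas, Lehoczky and Shreve [11]. The comparison of the players' preferred terminal states comes from [1]. The kernel (2.2) is that of Norros, Valkeila and Virtamo [12]. Testing Wick integrals against exponentials is Bender's approach [2], the exponential identity (3.4) is familiar from [7] and [8], and Corollary 3.3 follows the textbook proof of Itô's representation theorem [14]. Our contribution is to show that these elementary facts suffice for the whole theorem.

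Section 2 states the theorem. Section 3 proves the facts about exponentials that are used in its proof, which occupies Section 4. Section 5 records what holds if the space of integrands is not completed. The Appendix evaluates an integral and verifies that integrands are unique.

**2. Nash Equilibrium in the Linear Game.** Throughout, $r\in\mathbb R$, the functions $\alpha_i,\beta_i$ are deterministic and measurable, $\alpha_i$ is bounded, and

$$x,\,b_i,\,c_i>0,\qquad C\neq0,\qquad a_i(t):=-\alpha_i(t)>0,\qquad\beta_i(t)\ne0,\qquad\gamma_i,\gamma_i'\in(-\infty,1)\setminus\{0\}.\tag{2.1}$$

Let $\mu$ be the underlying probability and $(\mathcal F_t)$ the completed filtration of $B$. All random variables are $\mathcal F_T$-measurable, and all processes are taken in jointly measurable versions.

Put $\phi(s,t)=H(2H-1)|s-t|^{2H-2}$ and

$$\Phi g(t)=\int_0^T\phi(s,t)g(s)\,ds,\qquad\langle f,g\rangle=\int_0^Tf(t)\,\Phi g(t)\,dt,\qquad|f|_\phi^2=\langle f,f\rangle.$$

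Let $\mathcal H$ be the completion of the step functions on $[0,T]$ under $|\cdot|_\phi$. The Wiener integral $B(g)$, $g\in\mathcal H$, is centered Gaussian with variance $|g|_\phi^2$. The space $\mathcal H$ contains all functions with $\|f\|_*^2:=\langle|f|,|f|\rangle<\infty$, and the step functions are $\|\cdot\|_*$-dense among these (see [13, Chapter 5]). Since $\phi$ is bounded away from zero, $\|\cdot\|_*$ dominates a multiple of the $L^1$ norm.

Define

$$\zeta_t(s)=\frac{C\sin(\pi(H-\frac12))}{\pi H(2H-1)}\,\big(s(t-s)\big)^{\frac12-H}\,1_{(0,t)}(s),\qquad K=\zeta_T,\tag{2.2}$$

$$\rho_t=\exp\left(-B(\zeta_t)-\tfrac12|\zeta_t|_\phi^2\right),\qquad\eta=\rho_T,\qquad d\hat\mu=\eta\,d\mu.\tag{2.3}$$

These are the objects bearing the same names in [1]. For $K$ this follows from the reflection formula for the gamma function. For $\zeta_t$ and $\rho_t$, which are defined implicitly there, it follows from (3.1) and Lemma 3.1 below. We write $\hat E$ for expectation under $\hat\mu$, and

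$$\hat B(g)=B(g)+\langle K,g\rangle,\qquad\mathcal E(g)=\exp\left(\hat B(g)-\tfrac12|g|_\phi^2\right).$$

Let $\mathcal L_0$ be the space of adapted processes $f$ with $\hat E\|f\|_*^2<\infty$ for which some $I(f)\in L^2(\hat\mu)$ satisfies

$$\hat E\{I(f)\,\mathcal E(g)\}=\hat E\{\langle f,g\rangle\,\mathcal E(g)\}\qquad\text{for all }g\in\mathcal H.\tag{2.4}$$

This is the usual description, by its $S$-transform, of the Wick integral $I(f)=\int_0^Tf_t\,(C\,dt+dB_t)$ (see [2], [5]). By continuity it suffices to check (2.4) for step functions $g$. Taking $g=0$ gives $\hat E I(f)=0$. Let $\mathcal L$ be the completion of $\mathcal L_0$ under $\|I(f)\|_{L^2(\hat\mu)}$, which is a norm by Lemma 7.2. Then $I$ extends to an isometry on $\mathcal L$.

A strategy of player $i$ consists of an adapted process $u_i\ge0$ and a control $v_i$, specified through the integrand $\theta_i=e^{-rt}\beta_iv_i\in\mathcal L$. As in [1, (4.6)], equation (1.1) is understood in its integrated form, so that

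$$e^{-rT}X_T+\sum_{j=1}^NA_j(u_j)=x+I\Big(\sum_{j=1}^N\theta_j\Big),\qquad A_j(u):=\int_0^Te^{-rt}a_j(t)u(t)\,dt.\tag{2.5}$$

A profile of strategies is *admissible* if $X_T\ge0$ a.s. In (1.2) we use the conventions $0^\gamma=\infty$ for $\gamma<0$ and $\infty-\infty=-\infty$.

DEFINITION 2.1. *A Nash equilibrium is an admissible profile with finite pay-offs such that no player obtains a larger pay-off by a unilateral change leading to another admissible profile.*

Put $p_i=1/(1-\gamma_i)$ and $q_i=1/(1-\gamma_i')$. For $m,q>0$ define

$$\begin{aligned}w_i(m,t)&=\Big(\frac{mb_i}{c_i}\Big)^{-p_i}\big(a_i(t)e^{-rt}\big)^{1-p_i}\exp\left(\tfrac12p_i(p_i-1)|\zeta_t|_\phi^2\right),\\ W(m,q)&=m^{-q}e^{-rT(1-q)}\exp\left(\tfrac12q(q-1)|K|_\phi^2\right).\end{aligned}$$

THEOREM 2.2. *Under (2.1), a Nash equilibrium exists if and only if*

$$\gamma_1'=\dots=\gamma_N'=:\gamma'\tag{2.6}$$

*and, with $q=1/(1-\gamma')$, the equation*

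$$W(m,q)+\sum_{i=1}^N\int_0^Tw_i(m,t)\,dt=x\tag{2.7}$$

*has a solution $m>0$. This solution is then unique. Up to null sets, the equilibria are exactly the profiles with*

$$u_i(t)=\left(\frac{mb_ia_i(t)}{c_i}\,e^{-rt}\rho_t\right)^{-p_i},\qquad i=1,\dots,N,\tag{2.8}$$

*and $e^{-rt}\sum_i\beta_iv_i=\psi$, where $\psi\in\mathcal L_0$ is the process*

$$\psi(t)=W(m,q)\,qK(t)\,\mathcal E(qK1_{[0,t]})+\sum_{i=1}^N\int_t^Tw_i(m,s)\,p_i\zeta_s(t)\,\mathcal E(p_i\zeta_s1_{[0,t]})\,ds.\tag{2.9}$$

*In every equilibrium the terminal state is*

$$X_T=(me^{-rT}\eta)^{-q}.\tag{2.10}$$

*Remark*: Formulas (2.6)–(2.10) correspond to (2.11)–(2.15) of [1]. The differences from the printed statement are the following.

(a) *Sign.* We have $a_i=-\alpha_i$ where [1] has $\alpha_i$, and hence a plus sign between the terms of (2.9). In [1] a relative sign is lost between (4.13) and (4.17)–(4.18). The correction is forced. If $\alpha_i\ge0$ on a set of positive measure, player $i$ gains by adding $1$ to $u_i$ there, so no equilibrium exists.

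(b) *Tacit hypotheses.* The proof in [1] uses concavity of the utilities, finiteness of the pay-offs, and division by $\beta_i$. It also needs $C\ne0$, since otherwise $\eta=1$ and nothing forces (2.6). There is no admissible profile if $x<0$, and $x=0$ forces $u_i=X_T=0$.

(c) *Misprints.* Equation (2.12) of [1] omits $c_i$ and the squares on the norms, and has an extra factor $2$; compare (4.26) and (4.28) there. To compare (2.9) with [1, (2.14)], note that for $t\le s$ the logarithm of $e^{p(p-1)|\zeta_s|_\phi^2/2}\mathcal E(p\zeta_s1_{[0,t]})$ is

$$p\int_0^t\zeta_s\,dB-pC\int_t^s\zeta_s(y)\,dy+\frac{p(p+1)}2|\zeta_s|_\phi^2-\frac{p^2}2|\zeta_s1_{[0,t]}|_\phi^2.$$

In [1] the last coefficient is printed as $p$ instead of $p^2/2$, and $(1-\gamma')^2$ is once printed as $1-\gamma^2$.

(d) *Integrands.* In [1] the integrands also form a completion. Its norm is written with Malliavin derivatives in [1, (2.9)] and is identified with the $L^2$ norm of the integral in [1, Lemma 3.4]. We take the latter as the definition. (For the two to agree, the derivative term must be read as $\hat E\iint D_s^\phi f_t\,D_t^\phi f_s\,ds\,dt$; see [13, Proposition 1.3.1].) We impose the condition on the discounted integrand, which is how it is used in [1, Section 4].

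**3. Gaussian Exponentials.** Lemma 7.1 shows by a change of variable that

$$\Phi\zeta_t=C\quad\text{on }(0,t).\tag{3.1}$$

Since $\zeta_t$ has constant sign, it follows that for $0<t\le T$

$$0<\|\zeta_t\|_*^2=|\zeta_t|_\phi^2=\langle K,\zeta_t\rangle=C\int_0^t\zeta_t(s)\,ds=(t/T)^{2-2H}|K|_\phi^2<\infty.$$

The variable $\eta\,\mathcal E(g)=\exp(B(g-K)-\frac12|g-K|_\phi^2)$ has $\mu$-mean one for every $g$. Hence $\hat B(g)$ is centered Gaussian with variance $|g|_\phi^2$ under $\hat\mu$. In particular $\hat B(1_{[0,t]})=B_t+Ct$ is a $\hat\mu$-fBm, and

$$\hat E\{\mathcal E(f)\,\mathcal E(g)\}=e^{\langle f,g\rangle}.\tag{3.2}$$

Substituting $B(\zeta_t)=\hat B(\zeta_t)-|\zeta_t|_\phi^2$ in (2.3) gives

$$\rho_t^{-p}=\exp\left(\tfrac12p(p-1)|\zeta_t|_\phi^2\right)\mathcal E(p\zeta_t).\tag{3.3}$$

We use the following standard fact [10, Corollary 3.40]. If $\xi$ ranges over a dense subset of a Gaussian Hilbert space, then the variables $e^\xi$ are total (have dense linear span) in $L^2$ of the $\sigma$-algebra generated by that space. Thus the $\mathcal E(f)$, with $f$ a step function on $[0,t]$, are total in $L^2(\mathcal F_t,\hat\mu)$.

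LEMMA 3.1. *If $g-g'\in\mathcal H$ is orthogonal to the step functions on $[0,t]$, then $\hat E\{\mathcal E(g)|\mathcal F_t\}=\hat E\{\mathcal E(g')|\mathcal F_t\}$. Moreover, $E\{\eta|\mathcal F_t\}=\rho_t$.*

*Proof:* By (3.2), $\mathcal E(g)-\mathcal E(g')$ is orthogonal to a total subset of $L^2(\mathcal F_t,\hat\mu)$. The same argument applies to $B$ under $\mu$. There we may take $g=-K$ and $g'=-\zeta_t$ by (3.1), which gives the second assertion. $\square$

LEMMA 3.2. *If $\|k\|_*<\infty$, then $Z^k_t=k(t)\,\mathcal E(k1_{[0,t]})$ belongs to $\mathcal L_0$, and*

$$\mathcal E(k)=1+I(Z^k),\qquad\hat E\|Z^k\|_*^2\le\|k\|_*^2\,e^{\|k\|_*^2}.\tag{3.4}$$

*Proof:* The bound follows from (3.2), because $\langle k1_{[0,s]},k1_{[0,t]}\rangle\le\|k\|_*^2$. For a step function $g$ put $h(t)=\langle k1_{[0,t]},g\rangle=\int_0^tk\,\Phi g\,ds$. By Fubini's theorem and (3.2),

$$\hat E\{\langle Z^k,g\rangle\,\mathcal E(g)\}=\int_0^Th'(t)e^{h(t)}dt=e^{\langle k,g\rangle}-1=\hat E\{(\mathcal E(k)-1)\,\mathcal E(g)\}.$$

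This is (2.4). $\square$

COROLLARY 3.3. *Every $G\in L^2(\hat\mu)$ with $\hat EG=0$ equals $I(\theta)$ for some $\theta\in\mathcal L$.*

*Proof:* The range of an isometry on a complete space is closed. The range of $I$ contains the variables $\mathcal E(k)-1$ for step functions $k$, and these are total among the variables of mean zero. $\square$

**4. Proof of Theorem 2.2.**

*Step 1: The budget of a player.* For an adapted $u\ge0$ and a random variable $F\ge0$, define the price

$$P_i(u,F)=\hat E\{A_i(u)+e^{-rT}F\}=E\left\{\int_0^Te^{-rt}a_i(t)\rho_tu(t)\,dt+e^{-rT}\eta F\right\}.$$

The two expressions agree by Lemma 3.1. In an admissible profile the terms on the left of (2.5) are nonnegative, so each belongs to $L^2(\hat\mu)$. Taking expectations gives

$$P_i(u_i,X_T)=x_i:=x-\sum_{j\ne i}\hat EA_j(u_j).\tag{4.1}$$

Player $i$ has no influence on $x_i$. Conversely, player $i$ can attain any nonnegative pair $(u,F)$ of price $x_i$ with $A_i(u),F\in L^2(\hat\mu)$. Indeed, Corollary 3.3 gives $\theta\in\mathcal L$ with

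$$e^{-rT}F+A_i(u)+\sum_{j\ne i}A_j(u_j)-x=I(\theta),\tag{4.2}$$

and the player chooses $\theta_i=\theta-\sum_{j\ne i}\theta_j$.

*Step 2: The tangent line inequality.* Suppose that

$$\int_0^Ta_i(t)^{1-p_i}dt<\infty,\tag{4.3}$$

or equivalently that $w_i(m,\cdot)$ is integrable. For $m>0$ let $u_i^m$ be the right side of (2.8), and let $F_i^m=(me^{-rT}\eta)^{-q_i}$. By (3.3),

$$A_i(u_i^m)=\int_0^Tw_i(m,s)\,\mathcal E(p_i\zeta_s)\,ds,\qquad e^{-rT}F_i^m=W(m,q_i)\,\mathcal E(q_iK).\tag{4.4}$$

Both variables are in $L^2(\hat\mu)$, since $|\zeta_s|_\phi\le|K|_\phi$. The price of $(u_i^m,F_i^m)$ is a combination of $m^{-p_i}$ and $m^{-q_i}$ with positive coefficients, so it takes each positive value exactly once.

The marginal utilities at this pair are

$$c_i\,u_i^m(t)^{\gamma_i-1}=mb_i\,e^{-rt}a_i(t)\rho_t,\qquad b_i\,(F_i^m)^{\gamma_i'-1}=mb_i\,e^{-rT}\eta.$$

Multiplying by $u_i^m(t)$ and $F_i^m$ shows that its pay-off is finite, because its price is. A strictly concave function lies strictly below each tangent line away from the point of contact. Integrating this inequality gives, for every nonnegative pair $(u,F)$ of finite price,

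$$J_i(u,F)\le J_i(u_i^m,F_i^m)+mb_i\big(P_i(u,F)-P_i(u_i^m,F_i^m)\big),\tag{4.5}$$

with equality only if $(u,F)=(u_i^m,F_i^m)$ almost everywhere.

*Step 3: Sufficiency.* Assume (2.6) and (2.7). Then (4.3) holds for every $i$, and $m$ is unique by monotonicity. The $F_i^m$ all equal the right side of (2.10), which we call $F$. Formula (2.9) reads

$$\psi=W(m,q)\,Z^{qK}+\sum_i\int_0^Tw_i(m,s)\,Z^{p_i\zeta_s}\,ds.$$

For $k=p_i\zeta_s$ the bound in (3.4) is uniform in $s$. Minkowski's inequality therefore gives $\hat E\|\psi\|_*^2<\infty$, and Fubini's theorem lets us integrate (2.4) in $s$. By (3.4), (4.4) and (2.7), we obtain $\psi\in\mathcal L_0$ and

$$e^{-rT}F+\sum_iA_i(u_i^m)=x+I(\psi).$$

Comparing with (2.5), we see that for a profile satisfying (2.8),

$$X_T=F\quad\Longleftrightarrow\quad\sum_i\theta_i=\psi.\tag{4.6}$$

Such profiles exist, for instance with $\theta_i=\psi/N$. They are admissible and have finite pay-offs. A deviation by player $i$ leaves the price (4.1) unchanged, so by (4.5) it cannot increase $J_i$. Each such profile is thus an equilibrium.

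*Step 4: Necessity.* Fix an equilibrium and a player $i$ with $x_i>0$. We first check (4.3). If it fails, then $0<\gamma_i<1$, because $a_i$ is bounded. The bounded functions $y_n=a_i^{-p_i}1_{\{a_i>1/n\}}$ then satisfy

$$s_n:=\int_0^Ta_iy_n\,dt=\int_0^Ty_n^{\gamma_i}\,dt\longrightarrow\infty.$$

By Step 1, the player can spend $x_i/2$ on a constant terminal state and $x_i/2$ on a multiple of $y_n$. The multiplier is at least $x_ie^{-|r|T}/(2s_n)$, so the running pay-off is at least a fixed positive multiple of $s_n^{1-\gamma_i}$. This is unbounded, which contradicts Definition 2.1.

Hence Step 2 applies, and there is an $m_i$ for which $(u_i^{m_i},F_i^{m_i})$ has price $x_i$. The player can attain this pair, so the equilibrium pair gives equality in (4.5). Therefore

$$u_i=u_i^{m_i},\qquad X_T=(m_ie^{-rT}\eta)^{-q_i}.\tag{4.7}$$

By (4.1) and (2.5), $\sum_ix_i=x+(N-1)e^{-rT}\hat EX_T>0$, so some $x_i$ is positive. Then $X_T>0$ by (4.7), and so every $x_j=P_j(u_j,X_T)$ is positive. Thus (4.7) holds for all players.

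Since $\log\eta$ is a nondegenerate Gaussian variable, taking logarithms in (4.7) shows that the $q_i$ coincide, and then that the $m_i$ coincide. This proves (2.6), (2.8) and (2.10). Taking $\hat\mu$-expectations in (2.5) and using (4.4) gives (2.7). Finally, (4.6) gives $\sum_i\theta_i=\psi$. $\square$

**5. The Game Without Completion.** An element of a completion need not be an ordinary process, so one may wish to require $\theta_i\in\mathcal L_0$. Sufficiency is unaffected, since $\psi\in\mathcal L_0$ and Step 3 does not use Corollary 3.3.

In the proof of necessity the completion enters only through (4.2). The deviations used in Step 4 are deterministic or of the form (4.4), and Lemma 3.2 represents them within $\mathcal L_0$, as in Step 3. The completion thus serves only to finance the withdrawals of the other players. Consequently, in the game restricted to $\mathcal L_0$, the necessity assertions hold for every equilibrium in which each $A_j(u_j)$ lies in $\mathbb R+I(\mathcal L_0)$. We make no claim about other equilibria of that restricted game.

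**6. Conclusion.** We have proved the equilibrium theorem of [1], in the corrected form of Section 2, without fractional noise calculus. The best responses are the exponentials (4.4), their integrands are given by (3.4), and the single inequality (4.5) shows both that they are optimal and that nothing else is.

**7. Appendix.** Both facts below are known, and we prove them to keep the paper self-contained. The first is in [12]. The second is used without proof in [1]; the truncation in its proof follows an idea of Bender (see [3], [5]).

LEMMA 7.1. *The function (2.2) satisfies $\Phi\zeta_t=C$ on $(0,t)$.*

*Proof:* Put $\kappa=H-\frac12$. By scaling, it suffices to show that for $0<y<1$

$$\int_0^1\big(s(1-s)\big)^{-\kappa}|s-y|^{2\kappa-1}ds=\frac{\pi}{\sin\pi\kappa}.$$

Let $z=s-y$ and $\tau=z^2/(s(1-s))$, so that the integrand is $\tau^\kappa/|z|$. Each $\tau>0$ arises from exactly two values $z_-<0<z_+$, the roots of

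$$(1+\tau)z^2-\tau(1-2y)z-\tau y(1-y)=0.$$

Both $|z_\pm|$ increase with $\tau$, and $|z_+z_-|=y(1-y)\tau/(1+\tau)$. The integral therefore equals

$$\int_0^\infty\tau^\kappa\,d\log|z_+z_-|=\int_0^\infty\frac{\tau^{\kappa-1}}{1+\tau}\,d\tau=\frac\pi{\sin\pi\kappa}.\qquad\square$$

LEMMA 7.2. *If $f\in\mathcal L_0$ and $I(f)=0$, then $f=0$ almost everywhere on $[0,T]\times\Omega$.*

*Proof:* Fix a nonzero step function $g$, extended by zero to $\mathbb R$, with jumps $d_j\neq0$ at the points $t_j$. Then

$$\Phi g(t)=H\sum_jd_j\operatorname{sgn}(t-t_j)\,|t-t_j|^{2H-1}.$$

On each component of the complement of $\{t_j\}$ this function is analytic. It is not constant there, because its derivative blows up at each $t_j$. Hence $\Phi g\neq0$ almost everywhere.

Fix $s\in(0,T]$. The function $h=1_{[0,s]}\Phi g$ has bounded variation and compact support. Its Fourier transform $\tilde h(\xi)$ is therefore $O((1+|\xi|)^{-1})$, and $\int|\tilde h|^2|\xi|^{2H-1}d\xi<\infty$. For step functions $k$, the spectral representation of fBm gives $|k|_\phi^2=c_H\int|\tilde k|^2|\xi|^{1-2H}d\xi$ with $c_H>0$ (see [15]). By Plancherel's theorem and the Cauchy-Schwarz inequality, $k\mapsto\int kh\,dt$ is bounded for $|\cdot|_\phi$. So some $g_s\in\mathcal H$ satisfies

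$$\langle k,g_s\rangle=\int_0^sk(t)\,\Phi g(t)\,dt$$

for step functions $k$, and by density whenever $\|k\|_*<\infty$.

Now $\langle f,g_s\rangle$ is $\mathcal F_s$-measurable, and $g_s-g$ is orthogonal to the step functions on $[0,s]$. By (2.4) and Lemma 3.1,

$$0=\hat E\{\langle f,g_s\rangle\,\mathcal E(g_s)\}=\hat E\{\langle f,g_s\rangle\,\mathcal E(g)\}=\int_0^s\hat E\{f_t\,\mathcal E(g)\}\,\Phi g(t)\,dt.$$

As $s$ is arbitrary, $\hat E\{f_t\,\mathcal E(g)\}=0$ for almost every $t$. Thus $\int_0^sf_t\,dt\in L^2(\hat\mu)$ is orthogonal to a total set of exponentials. It vanishes a.s. for each $s$, and hence $f=0$ almost everywhere. $\square$
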